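# Maximum-and-Concatenation Networks with Complex Skip Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2020) introduced Maximum-and-Concatenation Networks (MCN). Their main theorem states that every local minimum of an $(l+1)$-layer MCN is at least as good as the global minimum of its first $l$ layers. We show that this statement fails at every width and depth, and we prove a stronger conclusion after one change: the exponential skip units of the last layer receive complex weights. For $n$ inputs in general position in $\mathbb R^d$, *$\lceil n/d\rceil$ such units per output ensure that every local minimum has the smallest training loss attainable by any predictor*. No regularizer is used. For rational inputs, the same width gives a path of non-increasing loss from every parameter to a global minimum, whenever the loss has one. For real inputs, $\lceil 6n/d\rceil$ units per output and an affine skip connection suffice. Earlier guarantees of such paths for arbitrary targets used at least $n$ units. Finally, *the threshold $n/d$ is sharp up to a factor $1+2/d$*: with at most $n/(d+2)$ units, both properties fail on an open set of inputs.

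## 1. Introduction

A deep neural network (DNN) is trained by solving

$$
\min_\theta\; L(\theta):=\frac1n\sum_{i=1}^n \ell\big(f_\theta(x_i),y_i\big), \tag{1}
$$

where $x_i\in\mathbb R^d$ is an input, $y_i$ is its target, and $f_\theta$ takes values in $\mathbb R^q$. Even for a convex loss $\ell$, local search faces two obstacles. A *bad local minimum* is a local minimum with suboptimal loss. A *bad valley* is a connected component of a sublevel set on which the loss stays away from its infimum. Removing one obstacle need not remove the other, because a valley can run off to infinity without containing a local minimum.

Several architectures have been designed against these obstacles. Their guarantees have the following limitations.

- One regularized exponential neuron per output removes all bad local minima (Liang et al., 2018; Kawaguchi & Kaelbling, 2020). However, the added neurons vanish at every local minimum, and the old minima can turn into decreasing paths to infinity.
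- Bad valleys disappear when $n$ hidden units feed the output (Nguyen et al., 2019; Venturi et al., 2019), but non-strict bad local minima may remain. Liang et al. (2019) treat both obstacles for binary classification, using $n+1$ units and a regularizer. A dense layer of this width has about $nd$ weights for only $n$ constraints.
- Holomorphic activations are known to remove bad local minima when the activation is quadratic (Liu, 2021) or the samples are linearly independent (Wu et al., 2021). Neither case allows arbitrary targets when $n$ is large compared with $d$.
- Theorem 1 of Xie et al. (2020) asks for neither a regularizer nor a minimum width. As we show, it is false as stated.

We keep the MCN architecture and let the weights of its last exponential skip branch be complex. The network still maps real inputs to real outputs. The benefit is geometric: the set of weights with given outputs on the training data now has large dimension at *every* one of its points. Above the threshold, this set is too large to consist of non-optimal critical points. Our contributions are as follows.

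- We prove that $\lceil n/d\rceil$ complex skip units per output make every local minimum optimal among all predictors (Theorem 1). The other layers are arbitrary, and the loss is any differentiable convex function.
- We prove that there are no bad valleys, and that global minima exist and can be reached from every starting point whenever the loss attains its infimum (Theorem 2). This covers regression.
- We prove that the width is asymptotically sharp, and that real skip weights fail at every width (Theorem 3).

To our knowledge, this is the first result that excludes both bad local minima and bad valleys with $O(n/d)$ fully trainable hidden units per output, for all sample sizes and all targets.

## 2. Model and Setting

### 2.1. MCN with Complex Skip Units

Put $x^{(0)}=x$. Layer $l+1$ of an MCN computes

$$
x^{(l+1)}=\Big[\mathcal L_{l+1}(x^{(l)});\ \ \gamma\big(\tilde{\mathcal A}_{l+1}(x)\big)+\max\big\{\mathcal W_{l+1}(x^{(l)}),\ \sigma\big(\mathcal A_{l+1}(x^{(\hat l)})\big)\big\}\Big]. \tag{2}
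$$

Here $\hat l\le l$, the four operators are trainable affine maps, and $\sigma$ is an activation. Let the second block have $m$ coordinates. We call the coordinates of $\gamma(\tilde{\mathcal A}_{l+1}(x))$ the *skip units*.

Xie et al. use the real skip units $\exp(a_j\cdot x+b_j)$. A *complex skip unit* is

$$
\operatorname{Re}\exp(a_j\cdot x+b_j),\qquad a_j\in\mathbb C^d,\quad b_j\in\mathbb C .
$$

In real terms, it applies $(u,v)\mapsto e^u\cos v$ to two affine functions of $x$. Throughout, the dot product is bilinear, without conjugation.

### 2.2. Setting

The prediction is $\Psi x^{(l+1)}$ for a fixed real matrix $\Psi$. Let $\psi_1,\dots,\psi_m\in\mathbb R^q$ be the columns of $\Psi$ that act on the second block. With complex skip units in the last layer,

$$
f_\theta(x)=h_\omega(x)+\sum_{j=1}^m\psi_j\operatorname{Re}\exp(a_j\cdot x+b_j), \tag{3}
$$

where $\omega$ collects all the other parameters. Theorems 1 and 2 use only the form (3) and assume nothing about $h_\omega$.

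Each $\ell(\cdot,y_i)$ is convex, differentiable and bounded below. For $Y=(Y_1,\dots,Y_n)\in\mathbb R^{nq}$, define

$$
\bar L(Y):=\frac1n\sum_{i=1}^n\ell(Y_i,y_i),\qquad L^*:=\inf_Y\bar L(Y).
$$

No predictor has training loss below $L^*$. For the square loss, $L^*=0$.

## 3. Main Results

Complete proofs are given in Appendix A.

### 3.1. Effects of One More Layer

**Condition 1.** For an integer $1\le k\le d$, any $k+1$ or fewer of the inputs are affinely independent.

Distinct inputs satisfy this with $k=1$. Inputs in general position satisfy it with $k=d$, and this holds almost surely for independent samples from a density.

**Condition 2** ($\mu$ units per output). One of the following holds.

- **(S)** Each $\psi_j$ is a nonzero multiple of a coordinate vector of $\mathbb R^q$, and each coordinate occurs at least $\mu$ times.
- **(D)** Any $q$ of the $\psi_j$ are linearly independent, and $m\ge\mu q+q-1$.

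Case (S) gives each output its own units. Case (D) covers almost every dense $\Psi$ of that width. For $q=1$, both say that $m\ge\mu$ and all $\psi_j\ne0$.

**Theorem 1 (Effects of One More Layer).** *Suppose that Conditions 1 and 2 hold with $\mu\ge n/k$, and that the last layer has complex skip units. Then every local minimum $\theta_{l+1}$ of the $(l+1)$-layer MCN satisfies*

$$
L(\theta_{l+1})=L^*\le\inf_{\theta'_l}L(\theta'_l),
$$

*where the infimum is over the $l$-layer MCN.*

The comparison with $l$ layers is therefore strict unless those layers can already approach $L^*$. For the square loss, every local minimum interpolates the data.

*Proof sketch.* All nearby weights with the same complex outputs are again local minima. For $q=1$, they form an analytic set of codimension at most $n$. If the gradient of $\bar L$ were nonzero, stationarity would freeze $k$ coordinates of every unit, and the codimension would exceed $mk\ge n$.

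### 3.2. No Bad Valleys

A statement about local minima can hold simply because there are none. The next theorem rules this out.

**Theorem 2 (Descent Paths).** *Suppose that the last layer has complex skip units, that Condition 1 holds, and that one of the following holds.*

- *(a) The inputs have rational coordinates, and Condition 2 holds with $\mu\ge n/k$.*
- *(b) A trainable affine function of $x$ is added to (3), and Condition 2(S) holds with $\mu\ge 6n/k$.*

*Then for every $\theta$ and every $Y\in\mathbb R^{nq}$ there is a continuous path $\theta(t)$, $t\in[0,1]$, such that $\theta(0)=\theta$, the loss $L(\theta(t))$ is non-increasing, and $L(\theta(1))\le\bar L(Y)$. The path moves only the last layer's skip weights and, in case (b), the affine function.*

If $\bar L$ attains its infimum, every parameter is thus joined to a global minimum by a bounded path of non-increasing loss. Otherwise, as for cross-entropy, such paths reach $L^*+\epsilon$ for every $\epsilon>0$. Case (a) includes all floating-point data that satisfy Condition 1.

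### 3.3. Sharpness

**Theorem 3 (Sharpness).** *Let $q=1$ and $l\ge1$. Take the square loss, $\sigma=\mathrm{ReLU}$, and $\hat l=0$ in every layer. Let $\Psi$ vanish on the linear block, and let all $\psi_j\neq0$. Suppose that one of the following holds.*

- *(a) The skip units are complex and $m\le n/(d+2)$.*
- *(b) The skip units are real, $m$ is arbitrary, and $n\ge2(d+2)$.*

*Then there is a nonempty open set of input tuples in general position with the following property. For each tuple there are targets and a local minimum $\theta_{l+1}$ such that*

$$
L(\theta_{l+1})>\inf_{\theta'_l}L(\theta'_l).
$$

*In case (a), moreover, the loss is constant on every non-increasing path from $\theta_{l+1}$ that moves only the last layer's skip weights.*

Open sets contain rational points. Hence, for scalar outputs and $k=d$, the critical width in both Theorem 1 and Theorem 2(a) lies between $n/(d+2)$ and $\lceil n/d\rceil$. For large $d$ and $n/d$, the skip branch then has about $2n$ real parameters, twice the number of constraints.

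**Remark 1.** Theorem 1 of Xie et al. (2020) assumes that $\Psi$ is injective. Part (b) refutes that version too. Take $\Psi$ to be the identity. On the linear block, use zero targets and $\mathcal L_{l+1}=0$. On each coordinate of the second block, use the construction of part (b) with $m=1$. Every summand of the loss is then locally minimal, and the $l$-layer network does strictly better.

The gap is in their Claim 2, where a second-order remainder is discarded before terms of order two and higher are equated to zero.

### 3.4. No Bad Local Minima for Other Networks

The next two statements are immediate, because both models have the form (3).

**Corollary 1 (Full Training).** *Let $h_\omega$ be any DNN, and let the inputs be in general position. Add $\lceil n/d\rceil$ complex skip units to each output and train all parameters jointly. Then every local minimum has loss $L^*$. If the inputs are rational, there are also no bad valleys.*

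**Corollary 2 (Explicit Depth).** *Suppose instead that each of $l$ layers has $w$ complex skip units per output, carried to the output by an identity connection that no other branch reads. Then the same conclusions hold once $l\ge n/(wd)$.*

### 3.5. Discussions

For $50{,}000$ inputs in general position in dimension $3{,}072$, Corollary 1 asks for 17 units per output. The width conditions of Nguyen et al. (2019) and Liang et al. (2019) ask for at least $50{,}000$ units.

Theorem 1 changes the skip unit and imposes a width condition, neither of which appears in the statement of Xie et al. Theorem 3 shows that neither requirement can simply be dropped.

Our results concern the landscape. The objective is not coercive, unlike that of Liang et al. (2019), so divergent descent paths may coexist with the bounded paths of Theorem 2. We make no claim about the convergence of gradient descent or about test error.

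## 4. Conclusion

With complex weights in its last skip branch, an MCN with $\lceil n/d\rceil$ skip units per output has only optimal local minima on inputs in general position. For rational inputs it also has no bad valleys. This width is optimal up to a factor $1+2/d$ and rounding. We leave open whether Theorem 2(a) extends to all real inputs at the same width.

## A. Appendix

### A.1. Cited Results and Notation

We use four standard results.

**(F1)** Every fibre of a holomorphic map $\mathbb C^N\to\mathbb C^M$ has dimension at least $N-M$ at each of its points. Complex analytic sets are locally path-connected and obey the maximum principle. Compact analytic subsets of $\mathbb C^N$ are finite (Chirka, 1989).

**(F2)** A morphism from a complex algebraic variety to $\mathbb C^M$ is a locally trivial topological fibration over some nonempty Zariski-open subset of $\mathbb C^M$ (Verdier, 1976, Corollaire 5.1).

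**(F3)** Call a set *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$. This structure contains the semialgebraic sets and the restrictions of real analytic functions to compact boxes. The finite members of a definable family have bounded cardinality, definable choice holds, and definable maps do not increase dimension (van den Dries & Miller, 1996).

**(F4)** Consider a definable family of subsets of a fixed bounded set, all of dimension at most $D$. There is a constant $C$ such that, for every $\varepsilon\in(0,1]$, every member is covered by at most $C\varepsilon^{-D}$ balls of radius $\varepsilon$ (Yomdin & Comte, 2004, Chapter 5). This also follows from the uniform $C^1$ parametrization of Pila & Wilkie (2006).

Choose an integer $k\times d$ matrix $P$ such that the points $p_i=Px_i\in\mathbb R^k$ still satisfy Condition 1. The suitable real matrices form a nonempty Zariski-open set, so such a $P$ exists. For rational inputs, scale $P$ so that all $p_i\in\mathbb Z^k$. Put $v_i=(p_i,1)$. Any $k+1$ or fewer of the $v_i$ are linearly independent.

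Fix a parameter $\theta$. For $z_j=(\alpha_j,\beta_j)\in\mathbb C^k\times\mathbb C$, replace $(a_j,b_j)$ by $(a_j+P^\top\alpha_j,\ b_j+\beta_j)$. The training outputs become $h+\operatorname{Re}F(z)$, where $h=(h_\omega(x_i))_i$ and

$$
F(z)_i=\sum_{j=1}^m\psi_j\,u_{ij}\,e^{v_i\cdot z_j},\qquad u_{ij}=e^{a_j\cdot x_i+b_j}\ne0 .
$$

The map $F:\mathbb C^N\to\mathbb C^{nq}$ is holomorphic, with $N=m(k+1)$. Write $\varphi(z)=\bar L(h+\operatorname{Re}F(z))$. Differentiable convex functions are $C^1$, so $\varphi$ is $C^1$.

### A.2. Proof of Theorem 1

**Claim 1.** *A closed analytic set $Z\subset\mathbb C^s$ on which $\operatorname{Re}z$ is bounded is discrete.*

*Proof.* Let $Z_0$ be a connected component of $Z$. The function $e^{z\cdot z}$ has modulus $\exp(\|\operatorname{Re}z\|^2-\|\operatorname{Im}z\|^2)$. This is positive and tends to zero at infinity in $Z_0$, so it attains its maximum on $Z_0$. By the maximum principle it is constant there. Hence $Z_0$ is compact, and by (F1) it is a point. Since $Z$ is locally connected, it is discrete. ∎

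**Claim 2.** *For every nonzero $c\in\mathbb C^n$, the set*

$$
Z_c=\Big\{\alpha\in\mathbb C^k:\ \sum_i c_i\,e^{p_i\cdot\alpha}\,v_i=0\Big\}
$$

*is discrete.*

*Proof.* Otherwise, Claim 1 gives points $\alpha^\nu\in Z_c$ with $\operatorname{Re}\alpha^\nu=t_\nu\xi_\nu$, where $t_\nu\to\infty$ and $\xi_\nu\to\xi\ne0$. Normalize the vectors $(c_ie^{p_i\cdot\alpha^\nu})_i$ to unit length and pass to a subsequential limit $u$. Then $u\neq0$ and $\sum_iu_iv_i=0$.

The vector $u$ is supported on the indices that maximize $p_i\cdot\xi$ among those with $c_i\ne0$. The corresponding $p_i$ lie in an affine hyperplane of $\mathbb R^k$, so there are at most $k$ of them. Their $v_i$ are therefore linearly independent, a contradiction. ∎

**Claim 3.** *Suppose that Condition 2 holds with $\mu\ge n/k$. Let $r\in\mathbb C^{nq}$ be nonzero and let $z^0\in\mathbb C^N$. Then every neighbourhood of $z^0$ contains a point $z$ with $F(z)=F(z^0)$ and $\nabla(r\cdot F)(z)\ne0$.*

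*Proof.* First assume (D), which includes the case $q=1$. Write $r=(r_1,\dots,r_n)$ with $r_i\in\mathbb C^q$, and put $c^j=((r_i\cdot\psi_j)u_{ij})_i$. Then

$$
\nabla_{z_j}(r\cdot F)=e^{\beta_j}\sum_i c^j_i\,e^{p_i\cdot\alpha_j}\,v_i .
$$

Let $J=\{j:c^j\ne0\}$. Some $r_i$ is nonzero, and it annihilates at most $q-1$ of the $\psi_j$. Hence $k|J|\ge k(m-q+1)\ge nq$.

Let $V$ be the fibre of $F$ through $z^0$. Suppose that $\nabla(r\cdot F)$ vanishes on $V$ near $z^0$. By Claim 2, near $z^0$ the set $V$ lies in the affine space

$$
T=\{z:\ \alpha_j=\alpha_j^0\ \text{ for all } j\in J\}.
$$

The map $F$ is not constant on $T$, as varying $\beta_1$ shows. So $V\cap T$ is a proper analytic subset of $T$, and

$$
\dim_{z^0}V<\dim T=N-k|J|\le N-nq .
$$

This contradicts (F1).

Under (S), choose an output coordinate on which $r$ is not identically zero. Apply the case $q=1$ to the units of that coordinate, keeping the other units fixed. ∎

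Now let $\theta$ be a local minimum, and put $r=\nabla\bar L(h+\operatorname{Re}F(0))\in\mathbb R^{nq}$. Every $z$ close enough to $0$ with $F(z)=F(0)$ is also a local minimum of $\varphi$, and it has the same output gradient $r$. By the chain rule, the real differential of $\operatorname{Re}(r\cdot F)$ vanishes at $z$. The Cauchy–Riemann equations then give $\nabla(r\cdot F)(z)=0$.

Claim 3 forces $r=0$. Since $\bar L$ is convex, $L(\theta)=L^*$. ∎

### A.3. Proof of Theorem 2(a)

We may assume that $\bar L(Y)<L(\theta)$, since otherwise the constant path works. The output gradient at $\theta$ is then nonzero.

**Step 1: reaching an open set.** The fibre of $F$ through $0$ is locally path-connected. By Claim 3, we can move within it, at constant loss, to a point $z^1$ with $\nabla\varphi(z^1)\ne0$. Since $\varphi$ is $C^1$, there is a nonempty open set $O$ such that $\varphi$ decreases along the segment from $z^1$ to any point of $O$.

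**Step 2: $F(O)$ has nonempty interior.** Suppose that the maximal rank of $dF$ is less than $nq$, and let it be attained at $z^0$. By the constant rank theorem, $F$ maps a neighbourhood of $z^0$ into a complex submanifold of positive codimension. Choose $r\ne0$ that annihilates the tangent space of this submanifold at $F(z^0)$. Then $\nabla(r\cdot F)$ vanishes on the fibre near $z^0$, contrary to Claim 3.

So $dF$ has rank $nq$ somewhere, and hence on a dense open set. That set meets $O$.

**Step 3: choosing a segment.** Since $v_i\in\mathbb Z^{k+1}$, we have $F=\tilde F\circ\exp$. Here $\exp:\mathbb C^N\to(\mathbb C^*)^N$ is the coordinatewise covering map and $\tilde F$ is a Laurent polynomial map. By (F2), there is a nonzero polynomial $Q$ such that $\tilde F$ is a locally trivial fibration over $\{Q\ne0\}$.

A nonzero polynomial cannot vanish on all of $Y-h+\mathrm i\,\mathbb R^{nq}$. So we can choose $w^1$ with $\operatorname{Re}w^1=Y-h$ and $Q(w^1)\ne0$. If a segment $[w^0,w^1]$ meets $\{Q=0\}$, then $w^0$ lies in

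$$
\{w^1+t(w-w^1):\ Q(w)=0,\ t\ge1\}.
$$

This semialgebraic set has real dimension at most $2nq-1$. By Step 2, some $z^2\in O$ has $w^0=F(z^2)$ outside it.

**Step 4: lifting.** Move from $z^1$ to $z^2$. Lift the segment $[w^0,w^1]$ through the fibration and then through the covering, starting at $z^2$. Along the lift, the training outputs move linearly to $Y$, so the loss is a convex function of time. Stop at a minimizer of that function. Up to that time the loss is non-increasing, and its final value is at most $\bar L(Y)$. ∎

### A.4. Proof of Theorem 2(b)

For irrational inputs, $F$ is no longer algebraic. We replace (F2) by a step whose length is uniform along the path. We first treat $q=1$.

Put $K=k+1$. If $n\le K$, the affine term alone can move the outputs linearly to $Y$. So assume that $n'=n-K\ge1$, and define

$$
R=\Big\{r\in\mathbb R^n:\ \sum_ir_iv_i=0\Big\}.
$$

The space $R$ has dimension $n'$, and each nonzero $r\in R$ has more than $K$ nonzero entries. Let $\pi$ be the orthogonal projection onto $R$, extended complex-linearly. The affine term can add any vector of $R^\perp$ to the outputs. It therefore suffices to control their image under $\pi$.

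Set $s=\lfloor K/2\rfloor\ge k/2$, $p=\lfloor m/2\rfloor$ and $N'=ps$. Since $m\ge6n/k$,

$$
2N'\ge(m-1)k/2\ge3n-k/2\ge3n'+2. \tag{4}
$$

**Claim 4.** *There is a real $K\times s$ matrix $E$ such that the vectors $\tilde v_i=E^\top v_i$ have the following properties.*

1. *Any $s$ of them form a basis of $\mathbb R^s$.*
2. *For every nonzero $\xi\in\mathbb R^s$ there is a set $S$ of at most $s-1$ indices such that the numbers $|\tilde v_i\cdot\xi|$, $i\notin S$, are nonzero and distinct.*

*Proof.* Consider the finite family of vectors $v_i$ and $v_i\pm v_{i'}$. A generic $E^\top$ maps every linearly independent $s$-tuple from this family to a basis of $\mathbb R^s$. Fix such an $E$. Property 1 follows.

Given $\xi$, put in $S$ every $i$ with $\tilde v_i\cdot\xi=0$. Group the other indices by the value of $|\tilde v_i\cdot\xi|$, and put in $S$ all but one representative of each group. Each $i\in S$ yields a vector orthogonal to $E\xi$. It is either $v_i$, or $v_i\pm v_{i'}$ with $i'\notin S$ the representative.

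Suppose that $|S|\ge s$, and take $s$ of these vectors. They involve at most $2s\le K$ of the $v_i$, and each involves one that the others do not. They are therefore linearly independent. Their images under $E^\top$ form a basis orthogonal to $\xi$, which is impossible. ∎

Let $\mathcal T$ be the compact set of pairs $\tau=(c,\Lambda)$ of the following kind. The first entry is a tuple $c=(c_i,c_i')_{i\le n}$ of complex numbers with $\max(|c_i|,|c'_i|)=1$ for each $i$. The second is a real $n\times n$ orthogonal projection matrix of rank $s$. For $z\in\mathbb C^s$ and $\eta\ge0$, define

$$
w_c(z)_i=c_ie^{\tilde v_i\cdot z}-c_i'e^{-\tilde v_i\cdot z},\qquad
Z_\eta(\tau)=\{z:\ \|z\|\le2,\ \|\Lambda w_c(z)\|\le\eta\}.
$$

**Claim 5.** *There is an integer $M\geq 1$ with the following property. For every $\varepsilon>0$ there is $\eta>0$ such that each $Z_\eta(\tau)$, $\tau\in\mathcal T$, is covered by $M$ balls of radius $\varepsilon$ with centres in $\{\|z\|\le2\}$.*

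*Proof.* We first show that $\{z\in\mathbb C^s:\Lambda w_c(z)=0\}$ is discrete. Otherwise, by Claim 1, it contains points $z^\nu$ with $\operatorname{Re}z^\nu=t_\nu\xi_\nu$, where $t_\nu\to\infty$ and $\xi_\nu\to\xi\ne0$. Take the set $S$ of Claim 4 for this $\xi$. Since $|S|<s$, the range of $\Lambda$ contains a nonzero vector $\lambda$ that vanishes on $S$.

For $i\notin S$, the quantity $t_\nu^{-1}\log|w_c(z^\nu)_i|$ converges to one of $\pm|\tilde v_i\cdot\xi|$. These limits are distinct. So one term of $\lambda\cdot w_c(z^\nu)$ eventually dominates all the others. But this sum is zero, a contradiction.

Hence every $Z_0(\tau)$ is finite. These sets form a definable family, so by (F3) their cardinalities are bounded by some $M$.

Suppose that no $\eta$ works for some $\varepsilon$. By compactness there are $\tau_\nu\to\tau$ such that no $Z_{1/\nu}(\tau_\nu)$ has the required cover. Choose $z_\nu\in Z_{1/\nu}(\tau_\nu)$ outside the open $\varepsilon$-balls around the points of $Z_0(\tau)$. Any limit point of $(z_\nu)$ lies in $Z_0(\tau)$, a contradiction. ∎

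We move the units in opposite pairs: $z_{2j-1}=E\zeta_j$ and $z_{2j}=-E\zeta_j$, with $\zeta_j\in\mathbb C^s$. A leftover unit stays fixed. The paired units contribute $\operatorname{Re}G(\zeta)$ to the outputs, where

$$
G(\zeta)_i=\sum_{j=1}^p\big(A_{ij}e^{\tilde v_i\cdot\zeta_j}+A'_{ij}e^{-\tilde v_i\cdot\zeta_j}\big),\qquad \zeta\in\mathbb C^{N'},
$$

and all $A_{ij},A'_{ij}$ are nonzero.

**Claim 6.** *For every $\kappa>0$ there is $\delta>0$ with the following property. Suppose that $\max(|A_{ij}|,|A'_{ij}|)\ge\kappa$ for all $i,j$, and let $y\in R$ satisfy $\|y\|\le\delta$. Then there is a path from $0$ to some $\zeta^1$ on which $\pi G$ is constant, followed by a path $\zeta(t)$, $t\in[0,1]$, with*

$$
\pi\operatorname{Re}G(\zeta(t))=\pi\operatorname{Re}G(0)+ty .
$$

*Proof.* **The nearly singular set.** By Claim 4 and compactness, there is $\lambda_0>0$ such that

$$
\sum_ir_i^2\,\tilde v_i\tilde v_i^\top\succeq\lambda_0^2I\qquad\text{for all unit } r\in R .
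$$

Put $B_{ij}=\max(|A_{ij}|,|A'_{ij}|)$ and $c^j=(A_{ij}/B_{ij},\,A'_{ij}/B_{ij})_i$. Let $T_j(r)$ be the real $n\times s$ matrix with rows $r_iB_{ij}\tilde v_i^\top$. Its singular values are at least $\kappa\lambda_0$. Let $\Lambda_j(r)$ be the orthogonal projection onto its range, and put $\tau_j(r)=(c^j,\Lambda_j(r))\in\mathcal T$. Then

$$
\|\nabla_{\zeta_j}(r\cdot G)\|=\|T_j(r)^\top w_{c^j}(\zeta_j)\|\ge\kappa\lambda_0\,\|\Lambda_j(r)\,w_{c^j}(\zeta_j)\|. \tag{5}
$$

Let $\varepsilon\in(0,1]$, to be fixed below, and take $\eta$ from Claim 5. Call $\zeta$ *nearly singular* if $\|\zeta\|\le2$ and $\|\nabla(r\cdot G)(\zeta)\|\le\kappa\lambda_0\eta$ for some unit $r\in R$. By (5), such a point has $\zeta_j\in Z_\eta(\tau_j(r))$ for every $j$.

**Covering it.** By definable choice, select the $M$ centres in Claim 5 as definable functions of $(\tau,\varepsilon,\eta)$, on the definable set of triples for which such a cover exists. Let $\Sigma$ be the set of $\zeta$ such that, for some unit $r\in R$, every $\zeta_j$ is one of the centres for $(\tau_j(r),\varepsilon,\eta)$.

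The set $\Sigma$ is a union of $M^p$ definable images of the unit sphere of $R$, so $\dim\Sigma\le n'-1$. As $(A,A',\varepsilon,\eta)$ varies, these sets form a single definable family inside a fixed bounded set. Every nearly singular point is within $\sqrt p\,\varepsilon$ of $\Sigma$. By (F4), the nearly singular points are therefore covered by at most $C\varepsilon^{-(n'-1)}$ balls of radius $(1+\sqrt p)\varepsilon$. The constant $C$ does not depend on $A,A',\varepsilon$ or $\eta$.

**Avoiding it.** Let $\Pi$ be a uniformly random complex subspace of $\mathbb C^{N'}$ of dimension $n'+1$. For a fixed $x\ne0$, the ratio $\operatorname{dist}(x,\Pi)^2/\|x\|^2$ has the law $\mathrm{Beta}(N'-n'-1,\,n'+1)$. For $\|x\|\ge\frac12$ and $\rho\le\frac12$, this and (4) give

$$
\Pr[\operatorname{dist}(x,\Pi)\le\rho]\le C'\rho^{2(N'-n'-1)}\le C'\rho^{n'} .
$$

Take $\rho=(2+\sqrt p)\varepsilon$, with $\varepsilon$ small enough that $\rho\le\frac12$. Suppose that a unit vector of $\Pi$ is within $\varepsilon$ of a nearly singular point. Then the centre of some covering ball has norm at least $\frac12$ and is within $\rho$ of $\Pi$. By the union bound, this event has probability at most $C''\varepsilon$.

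Fix $\varepsilon$ with $C''\varepsilon<1$. This choice, and hence $\eta$, is independent of $A$ and $A'$. Choose a subspace $\Pi$ for which the event fails.

**Constructing the paths.** The set $\{\zeta\in\Pi:\pi G(\zeta)=\pi G(0)\}$ is given by $n'$ holomorphic equations in a space of dimension $n'+1$. By (F1), its connected component through $0$ is unbounded and path-connected. Follow it from $0$ to a unit vector $\zeta^1$.

The ball of radius $\varepsilon$ about $\zeta^1$ contains no nearly singular point. Let $D(\zeta)$ be the real differential of $\pi\operatorname{Re}G:\mathbb C^{N'}\to R$. On this ball, for every unit $r\in R$,

$$
\|D^\top r\|=\|\nabla(r\cdot G)\|>\kappa\lambda_0\eta .
$$

So $D^+=D^\top(DD^\top)^{-1}$ is smooth there, with norm at most $(\kappa\lambda_0\eta)^{-1}$. Put $\delta=\varepsilon\kappa\lambda_0\eta/2$. The solution of $\dot\zeta=D^+(\zeta)y$ starting at $\zeta^1$ stays in the ball for $t\in[0,1]$, and it is the required path. ∎

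To finish, let $\kappa=\min_{i,j}|A_{ij}A'_{ij}|^{1/2}$ at the initial parameter. Paired moves leave every product $A_{ij}A'_{ij}$ unchanged. So Claim 6 applies with the same $\delta$ after any number of steps.

Divide the segment from the initial outputs to $Y$ into finitely many pieces of length at most $\delta$. Apply Claim 6 to the projection of each piece in turn, while the affine term continuously corrects the component in $R^\perp$. The outputs then traverse the segment, with pauses.

For $q>1$, the output coordinates have separate units by (S). Use the smallest of their $q$ values of $\delta$, and perform the pauses and the linear moves simultaneously. In every case, stop at a minimizer of $\bar L$ on the segment. Convexity shows that the loss is non-increasing up to that point and ends at most $\bar L(Y)$. ∎

### A.5. Proof of Theorem 3

**Claim 7.** *Let $n\ge J(d+2)$ and $\chi_1,\dots,\chi_J\in\{\pm1\}$. There are $a_1^\circ,\dots,a^\circ_J\in\mathbb R^d$ and a nonempty open set of input tuples in general position for which the following hold.*

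1. *The $J(d+1)\times n$ matrix whose $i$-th column is $\big(e^{a_j^\circ\cdot x_i}(x_i,1)\big)_{j\le J}$ has full row rank.*
2. *For some $r\in\mathbb R^n$, the function $g(a)=\sum_ir_ie^{a\cdot x_i}$ satisfies $g(a_j^\circ)=0$, $\nabla g(a_j^\circ)=0$ and $\chi_j\nabla^2g(a_j^\circ)\succ0$ for all $j$.*

*Proof.* Let $t_0=0$, and let $t_1,\dots,t_{d+1}$ be the vertices of a simplex with centroid $0$. Put $\rho_0=-(d+1)$ and $\rho_1=\dots=\rho_{d+1}=1$. Then

$$
\sum_\nu\rho_\nu(t_\nu,1)=0,\qquad\sum_\nu\rho_\nu t_\nu t_\nu^\top\succ0 .
$$

First let $n=J(d+2)$. Take $a_j^\circ=(jT,0,\dots,0)$ with $T$ large, and take the points $a_j^\circ+t_\nu$ as inputs. Substitute $r_i=\tilde r_ie^{-\|x_i\|^2/2}$. Property 2 becomes the following pair of conditions for each $j$:

$$
\sum_i\tilde r_i\,e^{-\|x_i-a_j^\circ\|^2/2}\,(x_i-a_j^\circ,\,1)=0,
$$

$$
\chi_j\sum_i\tilde r_i\,e^{-\|x_i-a_j^\circ\|^2/2}\,(x_i-a_j^\circ)(x_i-a_j^\circ)^\top\succ0 .
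$$

The matrix of this linear system differs from the matrix in property 1 by invertible row operations and column scalings.

As $T\to\infty$, the coefficients that link different clusters tend to zero. The limiting system is block diagonal and has full row rank. The vector $\tilde r_{j\nu}=\chi_j\rho_\nu e^{\|t_\nu\|^2/2}$ satisfies both limiting conditions. Kernels of matrices of full row rank vary continuously, and definiteness is an open condition. So both properties hold for large $T$.

For larger $n$, add arbitrary inputs with $r_i=0$. By the same continuity, both properties persist under small perturbations of all the inputs. Finally, tuples in general position form a dense open set. ∎

**Common construction.** In case (a), apply Claim 7 with $J=m$ and equal signs. In case (b), apply it with $J=2$ and opposite signs.

Since the inputs are distinct, the vectors $(\mathrm{ReLU}(w\cdot x_i+w_0))_i$ span $\mathbb R^n$. To see this, project the inputs injectively onto a line and choose thresholds that give a triangular matrix. After replacing $r$ by $-r$ if necessary, we can therefore fix $w,w_0$ with

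$$
r\cdot U<0,\qquad U_i=\psi_1\,\mathrm{ReLU}(w\cdot x_i+w_0). \tag{6}
$$

This replacement keeps the signs equal in case (a) and opposite in case (b).

Set $\mathcal W_{l+1}$ and $\mathcal A_{l+1}$ to the constant $-1$, and choose the earlier layers arbitrarily. The maximum in (2) then vanishes on the training data, and it still does after any small perturbation of all the parameters. So locally the output vector $f\in\mathbb R^n$ depends only on the last skip weights.

Below we choose skip weights whose output $f^\circ$ satisfies $r\cdot f^\circ=0$. Take the targets $y=f^\circ-tr$ with $t>0$, and let $L^\circ=t^2\|r\|^2/n$ be the loss at those weights. Then

$$
n(L-L^\circ)=2t\,r\cdot f+\|f-f^\circ\|^2,\qquad r\cdot f=\sum_j\psi_j\operatorname{Re}\big(e^{b_j}g(a_j)\big). \tag{7}
$$

The $l$-layer MCN can use the same skip weights in its own last layer and activate the ReLU in the first coordinate of the maximum. It can thus output $f^\circ+\epsilon U$ for any $\epsilon>0$. By (6), its loss is less than $L^\circ$ for small $\epsilon$. It remains to choose the skip weights so that they are locally minimal.

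**Case (b).** Among $a_1^\circ$ and $a_2^\circ$, one is a local minimum of $g$ on $\mathbb R^d$ and the other is a local maximum. Both have value zero. Place the units with $\psi_j>0$ at the local minimum and the others at the local maximum, with all $b_j=0$. Then $r\cdot f^\circ=0$, and $r\cdot f\ge0$ nearby. By (7), this is a local minimum.

**Case (a).** Choose $\chi\in\{\pm1\}$ such that $H_j=-\chi\nabla^2g(a_j^\circ)\succ0$ for all $j$. Put $c_j=\chi\psi_je^{b_j}$, and define the nonempty closed set of skip weights

$$
\mathcal S=\{a_j=a_j^\circ\ \text{ and }\ \operatorname{Re}c_j=1\ \text{ for all }j\}.
$$

On $\mathcal S$ the output is constant, equal to $f_i^\circ=\chi\sum_je^{a_j^\circ\cdot x_i}$, and $r\cdot f^\circ=0$.

Fix a point of $\mathcal S$, with values $c_j^\circ$. Near it, write

$$
\Delta_j=a_j-a_j^\circ,\qquad \alpha_j=\operatorname{Re}(c_j^\circ\Delta_j),\qquad\beta_j=\operatorname{Im}\Delta_j .
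$$

Since $\operatorname{Re}c_j^\circ=1$, the map $\Delta_j\mapsto(\alpha_j,\beta_j)$ is a real linear isomorphism. A direct expansion gives

$$
\operatorname{Re}\big(c_j^\circ\,\Delta_j^\top H_j\Delta_j\big)=\alpha_j^\top H_j\alpha_j-|c_j^\circ|^2\,\beta_j^\top H_j\beta_j .
$$

As the weights tend to the chosen point, Taylor's formula yields

$$
2\,r\cdot f=\sum_j\big(|c_j^\circ|^2\beta_j^\top H_j\beta_j-\alpha_j^\top H_j\alpha_j\big)+o(\|\Delta\|^2),
$$

$$
\chi(f_i-f_i^\circ)=\sum_je^{a_j^\circ\cdot x_i}\big(\operatorname{Re}c_j-1+\alpha_j\cdot x_i\big)+o(\|\Delta\|).
$$

By property 1 of Claim 7, there is $C_0>0$, independent of the chosen point, such that

$$
\|f-f^\circ\|^2\ge C_0\sum_j\big((\operatorname{Re}c_j-1)^2+\|\alpha_j\|^2\big)-o(\|\Delta\|^2).
$$

Fix $t>0$ with $t\max_j\|H_j\|\le C_0/2$. Since $|c_j^\circ|\ge1$, (7) gives

$$
n(L-L^\circ)\ge\sum_j\Big(C_0(\operatorname{Re}c_j-1)^2+\frac{C_0}2\|\alpha_j\|^2+t\,\beta_j^\top H_j\beta_j\Big)-o(\|\Delta\|^2).
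$$

So near every point of $\mathcal S$, the loss is strictly larger off $\mathcal S$ than on it. Every point of $\mathcal S$ is therefore a local minimum. Since $\mathcal S$ is closed, no path of skip weights with non-increasing loss can leave it. ∎

## B. Prior Arts

### B.1. Width and Benign Landscapes

A width of order $n/d$ has long been known to suffice for *representing* arbitrary labels on inputs in general position (Baum, 1988; Bubeck et al., 2020). Landscape results at this width have been more limited.

- Soudry & Carmon (2016) treat differentiable local minima of piecewise linear networks, for almost every realization of a multiplicative noise.
- Karhadkar et al. (2023) treat most activation regions of mildly overparameterized ReLU networks.
- Liang et al. (2021) bound the error of all local minima of a regularized classifier under a margin assumption.

Theorems 1 and 2 cover the whole parameter space and all targets.

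Bad local minima persist at all widths for broad classes of real activations (Ding et al., 2019). Theorem 3(b) is the MCN version of this known phenomenon. Zimmermann et al. (2026) show that a linear skip connection removes spurious minima with non-negative output weights in a planar teacher–student model with Gaussian population loss.

### B.2. Sources of the Techniques

The exponential skip unit goes back to Liang et al. (2018). Real parts of holomorphic activations were used against local minima by Wu et al. (2021), whose result for linearly independent samples is the closest precursor of Theorem 1.

Moving among local minima that share the same outputs is the method of Laurent & von Brecht (2018) and Kawaguchi et al. (2019). The principle that a sum of many copies of a map has better-behaved fibres appears in algebraic geometry in Glazer & Hendel (2019). The dominant-term arguments in Claims 2 and 5 are standard for Newton polytopes (Kouchnirenko, 1976), and the separated clusters in Claim 7 are in the spirit of Viro's patchworking.

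What this paper adds is the dimension count of Claim 3, the uniform step of Claim 6, and the matching lower bound of Theorem 3(a).
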